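\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Stable and Optimal Interventions in Stochastic Graphon Games:\\ A Counterexample and Short Proofs of Corrected Statements}
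\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Neuman and Tuschmann (arXiv:2507.00561, Theorem~3.2) asserts that, under strong concavity and Lipschitz conditions, a planner with a fixed budget has a welfare-maximizing intervention in a dynamic graphon game, and that it is unique when an inequality between the constants is strict. We show that this statement is false, so it has no proof at full strength. Both existence and uniqueness fail for concave quadratic utilities with arbitrarily weak linear externalities.

The fixed point built in the original proof is only optimal when the players' actions are held fixed. We call such an intervention stable. Under the original assumptions, with a weaker inequality between the constants, we give a short proof that a stable intervention exists, and that it is unique when this inequality is strict. In the strict case we also bound its welfare loss, provided that the utility is Lipschitz in the local aggregate. Finally, we prove existence and uniqueness of a truly optimal intervention under additional hypotheses: Lipschitz dependence on the aggregate, joint concavity of welfare, and a best response of sufficiently small curvature.
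\end{abstract}

\begin{description}
\item[Mathematics Subject Classification (2020):] 91A07, 91A15, 91A43, 91A65
\item[Keywords:] graphon games, targeted interventions, bilevel optimization, strong concavity, counterexample
\end{description}

\section{Introduction}

In a network game, a player's payoff depends on her own action and on a weighted average of her neighbors' actions. A planner with limited funds may try to raise welfare by changing the players' incentives, knowing that a change aimed at one player reaches the others through the equilibrium. Galeotti, Golub and Goyal \cite{GGG} solved this problem for static linear-quadratic games in terms of the principal components of the network. Parise and Ozdaglar \cite{PO} treated large static networks by passing to a graphon, the limit object for dense graphs of Lov\'asz and Szegedy \cite{LS}.

Neuman and Tuschmann \cite{NT} posed the problem for dynamic, non-Markovian games, in which actions and interventions are stochastic processes and compactness is lost. Their main result, \cite[Theorem~3.2]{NT}, states that an optimal intervention exists if two explicit constants satisfy $\max(\kappa_1,\kappa_2)\le1$, and that it is unique if the inequality is strict. The proof produces an intervention and an action profile that are best responses to each other, and then concludes that the intervention is optimal.

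That last step is not valid. An optimal intervention has to account for the players' reaction, whereas a best response takes their actions as given. The gap has a classical counterpart in traffic network design, where Friesz and Harker \cite{FH} showed that alternating best responses solve a Cournot--Nash problem and not the intended bilevel problem (see also Marcotte \cite{Mar}). It also appears in machine learning, as the difference between the stable and the optimal points of Perdomo et al.\ \cite{PZMH}, whose terminology we borrow.

In the present setting the gap cannot be closed, because the theorem is false. We therefore do not prove it as stated. We prove the following results in its place.

\textbf{A counterexample.}
Theorem~\ref{thm:counter} gives games that satisfy every hypothesis of \cite[Theorem~3.2]{NT}, with $\kappa_1=\kappa_2=\frac12$. In one of them no intervention is optimal, and in another infinitely many are. In both, the fixed point of \cite{NT} is strictly suboptimal.

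\textbf{A short proof for stable interventions.}
Theorem~\ref{thm:stable} is the existence and uniqueness statement for the fixed point, which is what the original argument addresses. We keep the assumptions of \cite{NT} but replace $\max(\kappa_1,\kappa_2)$ by the product $\kappa_1\kappa_2$, for which the threshold $1$ is sharp. The idea of coupling the two best responses is from \cite{NT}. The proof there uses a sensitivity theorem for variational inequalities, differentiation of the welfare integral, an operator on a product space, and Browder's fixed point theorem. Ours compares function values by one elementary lemma and then composes the two responses, in the manner of \cite[Theorem~3.5]{PZMH}. The only fixed point theorem that it invokes is Banach's.

\textbf{Optimal interventions under additional assumptions.}
Suppose also that the utility is $L$-Lipschitz in the local aggregate. If $\kappa_1\kappa_2<1$, the stable intervention loses at most $\mathcal O(L^2)$ in welfare (Theorem~\ref{thm:gap}). If $L=0$, the original statement is true (Corollary~\ref{cor:none}). For interacting players, Theorem~\ref{thm:optimal} gives a unique optimal intervention when welfare is jointly concave and its concavity in the intervention outweighs the curvature of the best response. These results have analogues in performative prediction: Perdomo et al.\ \cite{PZMH} show that stable and optimal points are close for Lipschitz, strongly convex losses, and Miller, Perdomo and Zrnic \cite{MPZ} give conditions under which the true objective is convex.

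We know of no earlier correction or alternative proof of \cite[Theorem~3.2]{NT}. Our proofs use no result of \cite{NT}, and we do not examine its other theorems.

\paragraph{Organization of the paper.}
Section~\ref{sec:game} describes the game and its equilibrium. Section~\ref{sec:int} states the planner's problem, the counterexample and the corrected theorems. Sections~\ref{sec:proofs-game} and~\ref{sec:proofs-int} contain the proofs.

\section{The Underlying Game}\label{sec:game}

\subsection{The Graphon Game}

We work in the model of \cite[Section~2.2]{NT}. Fix a horizon $T>0$ and a filtered probability space. Let $\A$ be the Hilbert space of real, progressively measurable processes with
\[
|\tilde a|^2:=\E\int_0^T\tilde a_t^2\,dt<\infty .
\]
Its inner product is $\langle\cdot,\cdot\rangle$, and $\A_r$ is its closed ball of radius $r$ about $0$. Players are labeled by $x\in[0,1]$, and $dx$ denotes Lebesgue measure or a fixed extension of it. Profiles $a=(a^x)_{x\in[0,1]}$ form the Hilbert space $\A^\infty:=L^2([0,1];\A)$ of strongly measurable maps, with norm $\|a\|^2:=\int_0^1|a^x|^2dx$.

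A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. It defines the local aggregate $(\bW a)^x:=\int_0^1W(x,y)a^y\,dy$. Let $\lambda\in[0,1]$ be the largest eigenvalue of the integral operator with kernel $W$ on $L^2([0,1];\R)$. Since $W\ge0$, this is also its operator norm. The bound $|(\bW a)^x|\le\int_0^1W(x,y)|a^y|\,dy$ gives
\begin{equation}\label{eq:W}
\|\bW a\|\le\lambda\|a\|,\qquad |(\bW a)^x|\le\int_0^1|a^y|\,dy\quad\text{for all }x.
\end{equation}

The players share an action set $\A^0\subset\A$ and a utility functional $U:\A^3\to\R$. Let $\A^\infty_{ad}$ be the set of profiles with values in $\A^0$. Fix a heterogeneity profile $\theta\in\A^\infty$. Given an intervention $\hat\theta\in\A^\infty$, a profile $a\in\A^\infty_{ad}$ is a \emph{Nash equilibrium} if, for every $x$, the action $a^x$ maximizes $U(\,\cdot\,,(\bW a)^x,\theta^x+\hat\theta^x)$ over $\A^0$.

\subsection{Equilibrium Results for the Underlying Game}

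A function $f$ on a convex subset of a Hilbert space is called \emph{$\mu$-strongly concave} if $f+\frac\mu2\|\cdot\|^2$ is concave. The next assumption collects the hypotheses that \cite[Theorem~3.2]{NT} places on the game. These are Assumptions~2.7, 2.8 and 2.13 of that paper for a common action set, together with its spectral condition.

\begin{assumption}\label{ass:game}
The set $\A^0$ is nonempty, closed, convex and contained in $\A_M$ for some $M$. Each function $U(\cdot,\tilde z,\tilde\theta)$ is continuously G\^ateaux differentiable and $\alpha_U$-strongly concave. The gradient $\nabla_{\tilde a}U$ is $\ell_U$-Lipschitz in $\tilde z$ and $\ell_\theta$-Lipschitz in $\tilde\theta$, and $\ell_U\lambda<\alpha_U$.
\end{assumption}

The following facts are known from \cite{PO,NT}. We reprove them in Section~\ref{sec:proofs-game}.

\begin{proposition}\label{prop:nash}
Under Assumption~\ref{ass:game}, the function $U(\cdot,\tilde z,\tilde\theta)$ has a unique maximizer $b(\tilde z,\tilde\theta)$ over $\A^0$, and
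\begin{equation}\label{eq:b}
\alpha_U\,|b(\tilde z,\tilde\theta)-b(\tilde z',\tilde\theta')|\le\ell_U|\tilde z-\tilde z'|+\ell_\theta|\tilde\theta-\tilde\theta'|.
\end{equation}
Each $\hat\theta\in\A^\infty$ induces a unique Nash equilibrium $\bN(\hat\theta)$, and the map $\bN$ is Lipschitz with constant
\[
\kappa_2:=\frac{\ell_\theta}{\alpha_U-\ell_U\lambda}.
\]
\end{proposition}

\section{Targeted Interventions}\label{sec:int}

\subsection{Optimal and Stable Interventions}

Given a budget $C_B>0$, let $\B:=\{\hat\theta\in\A^\infty:\|\hat\theta\|^2\le C_B\}$. The planner's problem \cite[(3.2)]{NT} is to maximize over $\B$ the equilibrium welfare
\begin{equation}\label{eq:T}
\T(\hat\theta):=\int_0^1U\big(\bN(\hat\theta)^x,(\bW\bN(\hat\theta))^x,\theta^x+\hat\theta^x\big)\,dx .
\end{equation}
A maximizer is an \emph{optimal intervention}. The integral is finite in every result below that involves $\T$.

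\begin{assumption}\label{ass:planner}
The functional $U$ is bounded above on $\A_M\times\A_M\times\A$. For $\tilde a,\tilde z\in\A_M$, the function $U(\tilde a,\tilde z,\cdot)$ is continuously G\^ateaux differentiable, $\beta_U$-strongly concave with $\beta_U>0$, and $\ell_0(1+r)$-Lipschitz on every ball $\A_r$. The gradient $\nabla_{\tilde\theta}U$ is $\ell_a$-Lipschitz in $\tilde a\in\A_M$ and $\ell_z$-Lipschitz in $\tilde z\in\A_M$.
\end{assumption}

Put
\[
\kappa_1:=\frac{\ell_a+\ell_z\lambda}{\beta_U}.
\]
Assumption~3.1 of \cite{NT} consists of the conditions above and the inequality $\max(\kappa_1,\kappa_2)\le1$. The assertion of \cite[Theorem~3.2]{NT} is thus the following.
\begin{quote}
$(\star)$ Under Assumptions~\ref{ass:game} and~\ref{ass:planner}, an optimal intervention exists if $\max(\kappa_1,\kappa_2)\le1$, and it is unique if $\max(\kappa_1,\kappa_2)<1$.
\end{quote}

For $a\in\A^\infty_{ad}$, the welfare gain from $\hat\theta$ with the actions frozen at $a$ is
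\[
D_a(\hat\theta):=\int_0^1\Big[U\big(a^x,(\bW a)^x,\theta^x+\hat\theta^x\big)-U\big(a^x,(\bW a)^x,\theta^x\big)\Big]dx .
\]
The subtracted term does not depend on $\hat\theta$, and serves only to make the integral well defined.

\begin{definition}\label{def:stable}
An intervention $\bar\theta\in\B$ is \emph{stable} if it maximizes $D_{\bN(\bar\theta)}$ over $\B$.
\end{definition}

The fixed points of the product operator $\boldsymbol P$ in \cite[Section~6]{NT} are precisely the pairs $(\bar\theta,\bN(\bar\theta))$ with $\bar\theta$ stable. To see why stability cannot imply optimality, add to $U$ a bounded continuous function of $\tilde z$ alone. The assumptions, the equilibria and the stable interventions are unchanged, but $\T$ is not.

\subsection{A Counterexample}

Take $T=1$, $W\equiv1$, $\theta=0$ and $C_B=1$. Let $e\in\A$ be the constant process $1$. For $u\in\A$ write $u^\perp:=u-\langle u,e\rangle e$ and $Q(u):=\E\int_0^1t\,u_t^2\,dt$. For $c\in(0,1]$ and $\delta\in\{0,1\}$, define
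\begin{equation}\label{eq:example}
\begin{aligned}
\A^0&:=\{se+v:\ v\perp e,\ |v|\le s\le1\},\\
U(\tilde a,\tilde z,\tilde\theta)&:=-\big|\tilde a-\tfrac12\tilde\theta^\perp\big|^2-|\tilde\theta|^2-\delta Q(\tilde\theta)+c\langle e,\tilde z\rangle .
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:counter}
The game \eqref{eq:example} satisfies Assumptions~\ref{ass:game} and~\ref{ass:planner} with $\kappa_1=\kappa_2=\frac12$, and $\sup_\B\T=c^2/72$. Moreover:
\begin{itemize}
\item[(i)] if $\delta=1$, there is no optimal intervention;
\item[(ii)] if $\delta=0$, there are infinitely many optimal interventions;
\item[(iii)] in both cases the only stable intervention is $0$, and $\T(0)=0$.
\end{itemize}
In particular, both assertions of $(\star)$ are false.
\end{theorem}

The utility in \eqref{eq:example} is quadratic and jointly concave, and $c$ may be arbitrarily small. Hence $(\star)$ cannot be rescued by smoothness of $U$, joint concavity and weak externalities alone. The obstruction is the kink of the best response at the vertex of $\A^0$. Nonuniqueness caused by a non-affine response map is also known in optimal control; see Christof and Hafemeyer \cite{CH}.

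\subsection{Existence and Uniqueness of Stable Interventions}

With ``stable'' in place of ``optimal'', the statement $(\star)$ holds under a weaker condition on the constants.

\begin{theorem}\label{thm:stable}
Under Assumptions~\ref{ass:game} and~\ref{ass:planner}, a stable intervention exists if $\kappa_1\kappa_2\le1$, and it is unique if $\kappa_1\kappa_2<1$.
\end{theorem}

Neither inequality can be relaxed; see Remark~\ref{rem:sharp}.

\subsection{Existence and Uniqueness of Optimal Interventions}

Results on optimality need some control of the dependence of $U$ on the aggregate.

\begin{assumption}\label{ass:L}
On $\A^0\times\A_M\times\A$, the functional $U$ is $L$-Lipschitz in $\tilde z$.
\end{assumption}

\begin{theorem}\label{thm:gap}
Let Assumptions~\ref{ass:game}, \ref{ass:planner} and~\ref{ass:L} hold with $\kappa_1\kappa_2\le1$. Set $\gamma_0:=\beta_U-\ell_a\ell_\theta/\alpha_U$, so that $\gamma_0\ge\beta_U(1-\kappa_1\kappa_2)\ge0$. If $\bar\theta$ is stable, then
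\begin{equation}\label{eq:gap}
\T(\hat\theta)\le\T(\bar\theta)+L\lambda\kappa_2\|\hat\theta-\bar\theta\|-\frac{\gamma_0}2\|\hat\theta-\bar\theta\|^2\quad\text{for all }\hat\theta\in\B .
\end{equation}
In particular, if $\kappa_1\kappa_2<1$, then $\sup_\B\T-\T(\bar\theta)\le(L\lambda\kappa_2)^2/(2\gamma_0)$.
\end{theorem}

In the game \eqref{eq:example} we have $L=c$, and the loss is $c^2/72$. The order $L^2$ is therefore best possible. Taking $L=0$ in \eqref{eq:gap} and using Theorem~\ref{thm:stable}, we recover $(\star)$ for players who are linked only through the planner's budget.

\begin{corollary}\label{cor:none}
Let Assumptions~\ref{ass:game} and~\ref{ass:planner} hold, and suppose that $U$ does not depend on $\tilde z$. Then an optimal intervention exists if $\kappa_1\kappa_2\le1$, and it is unique if $\kappa_1\kappa_2<1$.
\end{corollary}

For interacting players we rule out kinks in the best response.

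\begin{assumption}\label{ass:smooth}
There are constants $\gamma,\chi\ge0$ with the following properties.
\begin{itemize}
\item[(i)] The map $(a,\hat\theta)\mapsto\int_0^1U(a^x,(\bW a)^x,\theta^x+\hat\theta^x)\,dx+\frac\gamma2\|\hat\theta\|^2$, with values in $[-\infty,\infty)$, is concave on $\A^\infty_{ad}\times\B$.
\item[(ii)] For all $p,p'\in\A_M\times\A$, with the Hilbert norm on $\A\times\A$,
\[
\Big|\frac{b(p)+b(p')}2-b\Big(\frac{p+p'}2\Big)\Big|\le\frac\chi8|p-p'|^2 .
\]
\end{itemize}
\end{assumption}

Condition (ii) holds whenever $b$ has a $\chi$-Lipschitz derivative.

\begin{theorem}\label{thm:optimal}
Let Assumptions~\ref{ass:game}, \ref{ass:planner}, \ref{ass:L} and~\ref{ass:smooth} hold, and set
\[
\Gamma:=\frac{\alpha_UL\chi\,(1+\lambda^2\kappa_2^2)}{\alpha_U-\ell_U\lambda}.
\]
Then an optimal intervention exists if $\Gamma\le\gamma$, and it is unique if $\Gamma<\gamma$.
\end{theorem}

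Assumption~\ref{ass:smooth}(ii) is a real restriction, since action constraints that bind for some inputs and not for others typically create kinks. It cannot be dropped: the game \eqref{eq:example} satisfies all the other assumptions with $\gamma=2$ and arbitrarily small $L$.

\begin{example}
Let $\A^0=\A_1$, let $\varphi(u):=u/\sqrt{1+|u|^2}$, and fix a unit vector $e\in\A$. For $\eps\in(0,1)$ put
\[
U(\tilde a,\tilde z,\tilde\theta):=\eps\langle\tilde a,\varphi(\tilde z+\tilde\theta)\rangle-\tfrac12|\tilde a|^2-\tfrac12|\tilde\theta|^2+\langle e,\tilde z\rangle .
\]
Then $b(\tilde z,\tilde\theta)=\eps\varphi(\tilde z+\tilde\theta)$. The first two derivatives of $\varphi$ are bounded, so the first term of $U$ has gradient and Hessian of order $\eps$ on $\A_1\times\A\times\A$. For small $\eps$, all four assumptions therefore hold with $\alpha_U=1$, $\beta_U=\gamma=\frac12$, $L=2$, and with $\ell_U,\ell_\theta,\ell_a,\ell_z,\chi$ of order $\eps$. Thus $\Gamma<\gamma$, and there is a unique optimal intervention for every $W$, $\theta$ and $C_B$.
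\end{example}

\section{Proofs of the Results in Section~\ref{sec:game}}\label{sec:proofs-game}

Both best responses are controlled by the following standard lemma (compare \cite[Proposition~4.32]{BS}).

\begin{lemma}\label{lem:max}
Let $C$ be a nonempty, bounded, closed and convex subset of a Hilbert space, and let $f:C\to\R$ be continuous and $\mu$-strongly concave, where $\mu\ge0$.
\begin{itemize}
\item[(i)] The function $f$ has a maximizer $u$, and $f(v)\le f(u)-\frac\mu2\|v-u\|^2$ for all $v\in C$. In particular, $u$ is unique if $\mu>0$.
\item[(ii)] Let $g$ be another such function, with maximizer $v$. If $f-g$ is $\Lambda$-Lipschitz, then $\mu\|u-v\|\le\Lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
The set $C$ is weakly compact and $f$ is weakly upper semicontinuous, so a maximizer $u$ exists. For $v\in C$ and $t\in(0,1)$,
\[
f(u)\ge f\big((1-t)u+tv\big)\ge(1-t)f(u)+tf(v)+\tfrac\mu2t(1-t)\|v-u\|^2 .
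\]
Subtract $(1-t)f(u)$, divide by $t$ and let $t\downarrow0$ to get (i). Adding the inequalities (i) for $f$ and for $g$ gives
\[
\mu\|u-v\|^2\le(f-g)(u)-(f-g)(v)\le\Lambda\|u-v\| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nash}]
By Assumption~\ref{ass:game} and the mean value theorem,
\begin{equation}\label{eq:mix1}
U(\cdot,\tilde z,\tilde\theta)-U(\cdot,\tilde z',\tilde\theta')\ \text{ is Lipschitz with constant }\ \ell_U|\tilde z-\tilde z'|+\ell_\theta|\tilde\theta-\tilde\theta'| .
\end{equation}
Lemma~\ref{lem:max} now shows that $b$ is well defined and satisfies \eqref{eq:b}.

For $z,\eta\in\A^\infty$, let $b(z,\eta)\in\A^\infty_{ad}$ be the profile $x\mapsto b(z^x,\eta^x)$, which is measurable because $b$ is continuous. The Nash equilibria are the solutions of $a=b(\bW a,\theta+\hat\theta)$. Indeed, a solution in $\A^\infty$ solves this equation at every $x$ after a change on a null set, and such a change does not affect $\bW a$. By \eqref{eq:W} and \eqref{eq:b},
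\[
\alpha_U\big\|b(\bW a,\theta+\hat\theta)-b(\bW a',\theta+\hat\theta')\big\|\le\ell_U\lambda\|a-a'\|+\ell_\theta\|\hat\theta-\hat\theta'\| .
\]
With $\hat\theta=\hat\theta'$, Banach's theorem gives a unique equilibrium. With $a=\bN(\hat\theta)$ and $a'=\bN(\hat\theta')$, we obtain the Lipschitz constant $\kappa_2$.
\end{proof}

\section{Proofs of the Results in Section~\ref{sec:int}}\label{sec:proofs-int}

Let $\tilde a,\tilde a',\tilde z,\tilde z'\in\A_M$. Assumption~\ref{ass:planner} and the mean value theorem give
\begin{gather}
|U(\tilde a,\tilde z,\tilde\theta)-U(\tilde a,\tilde z,\tilde\theta')|\le\ell_0\big(1+|\tilde\theta|+|\tilde\theta'|\big)|\tilde\theta-\tilde\theta'|,\label{eq:growth}\\
U(\tilde a,\tilde z,\cdot)-U(\tilde a',\tilde z',\cdot)\ \text{ is Lipschitz with constant }\ \ell_a|\tilde a-\tilde a'|+\ell_z|\tilde z-\tilde z'| .\label{eq:mix2}
\end{gather}
These bounds apply to admissible profiles and their aggregates, which take values in $\A_M$ by \eqref{eq:W}. They show that the integrand of $D_a(\hat\theta)$ is a continuous function of $(a^x,(\bW a)^x,\theta^x,\hat\theta^x)$, and hence measurable. By \eqref{eq:growth} and the Cauchy--Schwarz inequality, $D_a$ is finite and Lipschitz on $\B$.

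\begin{proof}[Proof of Theorem~\ref{thm:counter}]
\emph{The assumptions.} The set $\A^0$ is closed and convex, contains $0$, and lies in $\A_2$. The gradients are
\[
\nabla_{\tilde a}U=-2\tilde a+\tilde\theta^\perp,\qquad
\nabla_{\tilde\theta}U=\tilde a^\perp-\tfrac12\tilde\theta^\perp-2\tilde\theta-2\delta\,(t\tilde\theta_t)_{t\le1},
\]
and $U\le2c$ on $\A_2\times\A_2\times\A$. Both assumptions therefore hold with
\[
M=\alpha_U=\beta_U=2,\qquad\ell_\theta=\ell_a=1,\qquad\ell_U=\ell_z=0,\qquad\ell_0=5 .
\]
This gives $\kappa_1=\kappa_2=\frac12$.

\emph{The equilibrium.} The best response $b=b(\tilde z,\tilde\theta)$ is the point of $\A^0$ nearest to $\frac12\tilde\theta^\perp$. Put $r:=|\tilde\theta^\perp|$. For fixed $s$,
\[
\min_{v\perp e,\ |v|\le s}\big|se+v-\tfrac12\tilde\theta^\perp\big|^2=s^2+\big(\tfrac r2-s\big)_+^2 .
\]
This is a strictly convex function of $s\ge0$, with minimum $r^2/8$ at $s=r/4$. Hence
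\[
\langle e,b\rangle=\min(r/4,1)\le r/4,\qquad\big|b-\tfrac12\tilde\theta^\perp\big|^2\ge r^2/8,
\]
and both inequalities are equalities when $r\le4$.

\emph{The welfare.} Since $W\equiv1$, we have $\int_0^1\langle e,(\bW a)^x\rangle\,dx=\int_0^1\langle e,a^x\rangle\,dx$. Write $r_x:=|(\hat\theta^x)^\perp|$, so that $r_x\le|\hat\theta^x|$. Then
\begin{equation}\label{eq:square}
\begin{aligned}
\T(\hat\theta)&\le\int_0^1\Big[-\frac{r_x^2}8-r_x^2-\delta Q(\hat\theta^x)+\frac{c\,r_x}4\Big]dx\\
&=\frac{c^2}{72}-\int_0^1\Big[\frac98\Big(r_x-\frac c9\Big)^2+\delta Q(\hat\theta^x)\Big]dx .
\end{aligned}
\end{equation}
If $u\perp e$ and $|u|=c/9$, then the constant profile $\hat\theta^x\equiv u$ lies in $\B$ and gives equality in \eqref{eq:square}. Its welfare is $c^2/72-\delta Q(u)$. For $\delta=0$, this identifies the supremum and proves (ii).

Let $\delta=1$. Choose $u$ deterministic, of mean zero and norm $c/9$, and supported in $[0,1/n]$. Then $Q(u)\le1/n$, so the supremum is again $c^2/72$. By \eqref{eq:square}, a maximizer would satisfy both $r_x=c/9$ and $Q(\hat\theta^x)=0$ for almost every $x$. This is impossible, because $Q$ vanishes only at $0$. Thus (i) holds.

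Finally, $\bN(0)=0$ and $\T(0)=0$. Since $D_0(\hat\theta)\le0=D_0(0)$, the intervention $0$ is stable. It is the only stable one by Theorem~\ref{thm:stable}, which we prove next.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
For $a\in\A^\infty_{ad}$, the function $D_a$ is continuous and $\beta_U$-strongly concave on $\B$. By Lemma~\ref{lem:max}(i), it has a unique maximizer $\bR(a)\in\B$. Integrating \eqref{eq:mix2} and using the Cauchy--Schwarz inequality and \eqref{eq:W}, we see that $D_a-D_{a'}$ is Lipschitz with constant $(\ell_a+\ell_z\lambda)\|a-a'\|$. By Lemma~\ref{lem:max}(ii), the map $\bR$ is $\kappa_1$-Lipschitz.

The stable interventions are the fixed points of $\Phi:=\bR\circ\bN:\B\to\B$, which is $\kappa_1\kappa_2$-Lipschitz. If $\kappa_1\kappa_2<1$, Banach's theorem completes the proof.

If $\kappa_1\kappa_2=1$, we use the classical approximation argument of Browder \cite{Bro} and Halpern \cite{Hal}. For $\eps>0$, let $u_\eps\in\B$ be the fixed point of the contraction $\Phi/(1+\eps)$, so that $\Phi(u_\eps)-u_\eps=\eps u_\eps$. Since $\Phi$ is $1$-Lipschitz, we have $\langle\Phi(u)-\Phi(v),u-v\rangle\le\|u-v\|^2$, with the inner product of $\A^\infty$. For $0<\eps'<\eps$, this gives
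\[
0\ge2\langle\eps u_\eps-\eps'u_{\eps'},\,u_\eps-u_{\eps'}\rangle=(\eps+\eps')\|u_\eps-u_{\eps'}\|^2+(\eps-\eps')\big(\|u_\eps\|^2-\|u_{\eps'}\|^2\big).
\]
Hence $\|u_\eps-u_{\eps'}\|^2\le\|u_{\eps'}\|^2-\|u_\eps\|^2$. As $\eps\downarrow0$, the bounded numbers $\|u_\eps\|^2$ therefore increase to a limit, and $(u_\eps)$ is Cauchy. Its limit is a fixed point of $\Phi$.
\end{proof}

\begin{remark}\label{rem:sharp}
The thresholds in Theorem~\ref{thm:stable} are sharp. Take $T=C_B=1$, $\theta=0$ and $\A^0=\A_1$. For $U=-\frac12|\tilde a-\tilde\theta|^2$ we have $\kappa_1\kappa_2=1$, and every constant profile in $\B$ is stable.

Now let $\sigma>1$, put $f_t:=(1-t^2)/(2\sigma)$, and take
\[
U=-\tfrac12|\tilde a|^2-\tfrac12|\tilde\theta|^2+\E\int_0^1(\sigma t\,\tilde a_t+f_t)\,\tilde\theta_t\,dt ,
\]
for which $\kappa_1\kappa_2=\sigma^2$. Suppose that $\bar\theta$ is stable, and let $\bar a=\bN(\bar\theta)$. Both best responses are projections onto unit balls. Thus $\bar a^x_t=m_x\sigma t\,\bar\theta^x_t$ and $\bar\theta^x_t=k(\sigma t\,\bar a^x_t+f_t)$ with $m_x,k\in(0,1]$, where $m_x=1$ if $|\bar a^x|<1$, and $k=1$ if $\|\bar\theta\|<1$. It follows that
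\[
(1-km_x\sigma^2t^2)\,\bar\theta^x_t=kf_t .
\]
Square integrability in $t$ forces $km_x\sigma^2\le1$ for almost every $x$, and then $0\le\bar\theta^x_t\le1/(2\sigma)$. Hence $k=m_x=1$, which contradicts $\sigma>1$. So no stable intervention exists.
\end{remark}

For the last two proofs, let $V(\tilde z,\tilde\theta):=\max_{\tilde a\in\A^0}U(\tilde a,\tilde z,\tilde\theta)$. Assumption~\ref{ass:L} and \eqref{eq:growth} give, for $\tilde z,\tilde z'\in\A_M$,
\begin{equation}\label{eq:V}
|V(\tilde z,\tilde\theta)-V(\tilde z',\tilde\theta')|\le L|\tilde z-\tilde z'|+\ell_0\big(1+|\tilde\theta|+|\tilde\theta'|\big)|\tilde\theta-\tilde\theta'| .
\end{equation}
The integrand in \eqref{eq:T} equals $V\big((\bW\bN(\hat\theta))^x,\theta^x+\hat\theta^x\big)$. Since $\bN$ is Lipschitz, $\T$ is finite and continuous on $\B$.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
The lower bound on $\gamma_0$ follows from $\kappa_1\ge\ell_a/\beta_U$ and $\kappa_2\ge\ell_\theta/\alpha_U$. Write $a=\bN(\hat\theta)$, $z=\bW a$ and $\eta=\theta+\hat\theta$, and define $\bar a,\bar z,\bar\eta$ from $\bar\theta$ in the same way. For each player $x$, whose label we suppress,
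\begin{align*}
U(a,z,\eta)-U(a,\bar z,\eta)&\le L|z-\bar z|,\\
U(a,\bar z,\eta)-U(\bar a,\bar z,\eta)&\le U(a,\bar z,\bar\eta)-U(\bar a,\bar z,\bar\eta)+\sqrt{\ell_a\ell_\theta}\,|a-\bar a|\,|\eta-\bar\eta|\\
&\le-\frac{\alpha_U}2|a-\bar a|^2+\sqrt{\ell_a\ell_\theta}\,|a-\bar a|\,|\eta-\bar\eta|
\ \le\ \frac{\ell_a\ell_\theta}{2\alpha_U}|\eta-\bar\eta|^2 .
\end{align*}
The second line holds with the constant $\ell_\theta$ by \eqref{eq:mix1} and with $\ell_a$ by \eqref{eq:mix2}, hence with their geometric mean. The third line uses Lemma~\ref{lem:max}(i), since $\bar a=b(\bar z,\bar\eta)$.

Add the two estimates, add $U(\bar a,\bar z,\eta)-U(\bar a,\bar z,\bar\eta)$ to both sides, and integrate over $x$. With $d:=\|\hat\theta-\bar\theta\|$, this gives
\[
\T(\hat\theta)-\T(\bar\theta)\le D_{\bar a}(\hat\theta)-D_{\bar a}(\bar\theta)+L\|z-\bar z\|+\frac{\ell_a\ell_\theta}{2\alpha_U}d^2 .
\]
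Stability and Lemma~\ref{lem:max}(i) give $D_{\bar a}(\hat\theta)-D_{\bar a}(\bar\theta)\le-\frac{\beta_U}2d^2$. Proposition~\ref{prop:nash} and \eqref{eq:W} give $\|z-\bar z\|\le\lambda\kappa_2d$. This proves \eqref{eq:gap}, and maximizing over $d$ proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
We show that $\T$ is $(\gamma-\Gamma)$-strongly concave on $\B$, so that Lemma~\ref{lem:max}(i) applies. Let $\hat\theta_\pm=\hat\theta_0\pm h$ belong to $\B$. For $i\in\{-,0,+\}$, put $a_i=\bN(\hat\theta_i)$, $z_i=\bW a_i$ and $\eta_i=\theta+\hat\theta_i$. Let $a_m=\frac12(a_++a_-)$ and $z_m=\bW a_m$. Assumption~\ref{ass:smooth}(i), the bound $U\le V$ and \eqref{eq:V} give
\begin{equation}\label{eq:mid}
\frac{\T(\hat\theta_+)+\T(\hat\theta_-)}2+\frac\gamma2\|h\|^2\le\int_0^1U(a_m^x,z_m^x,\eta_0^x)\,dx\le\T(\hat\theta_0)+L\|z_m-z_0\| .
\end{equation}
To estimate the last term, put $\rho:=a_m-b(z_m,\eta_0)$. We have $a_\pm=b(z_\pm,\eta_\pm)$ and $\|z_+-z_-\|\le2\lambda\kappa_2\|h\|$. Assumption~\ref{ass:smooth}(ii) therefore yields
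\[
\int_0^1|\rho^x|\,dx\le\frac\chi8\big(\|z_+-z_-\|^2+4\|h\|^2\big)\le\frac\chi2(1+\lambda^2\kappa_2^2)\|h\|^2 .
\]
Now $z_m-z_0=\bW\rho+\bW\big(b(z_m,\eta_0)-b(z_0,\eta_0)\big)$. Apply the second bound in \eqref{eq:W} to the first summand, and the first bound together with \eqref{eq:b} to the second summand. This gives
\[
\|z_m-z_0\|\le\int_0^1|\rho^x|\,dx+\frac{\ell_U\lambda}{\alpha_U}\|z_m-z_0\| ,
\]
and hence $L\|z_m-z_0\|\le\frac\Gamma2\|h\|^2$. By \eqref{eq:mid}, the function $\T+\frac{\gamma-\Gamma}2\|\cdot\|^2$ is midpoint concave. It is continuous, so it is concave.
\end{proof}

\end{document}
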